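# Optimal Routing of Debiased Front-Door Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased learners for heterogeneous effects come with guarantees of the form "oracle error plus products of nuisance errors." We determine, up to constants, all guarantees that any learner can obtain from black-box nuisance fits. The result holds for every causal diagram that satisfies the Tian–Pearl generalization of the front-door (FD) criterion, with any number of discrete or continuous mediators and with hidden confounding among them. For each way of cutting the causal pathways we construct a pseudo-outcome, and we prove that no other pseudo-outcome has a smaller worst-case bias. When the nuisance errors are known, their optimal contribution to the risk is a bottleneck cut value. When they are unknown, a guarantee is attainable if and only if every *two* error scenarios share a sufficiently cheap system of cuts. A learner that routes among our pseudo-outcomes attains every such guarantee. Along a chain of mediators, each fit's error is multiplied by the *minimum* upstream error if the errors are known. Among rules based on order statistics, the best factor is the *median* if they are unknown, and the *maximum* if one pseudo-outcome is fixed in advance.

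**Keywords:** Front-door adjustment, Heterogeneous treatment effects, Hidden variables, Structure-agnostic minimax theory, Adaptation

## 1 Introduction

The front-door criterion (Pearl, 1995) identifies the effect of a confounded treatment by following it through a mediator. For one binary mediator, Jung (2025) introduced two debiased learners of the conditional effect $\tau(C)$, called FD-DR and FD-R. They are quasi-oracle whenever certain nuisance remainders are small. That work does not ask whether the remainders are necessary. It proposes, as next steps, richer mediators and data-driven routing between learners, the latter as a response to weak overlap.

Richer mediators raise a routing problem even under good overlap. Suppose a seat-belt law $X$ changes perceived enforcement $Z_1$, which changes belt use $Z_2$, which changes ejection in a crash $Z_3$, which changes fatality $Y$. An error in the ejection model can be corrected by reweighting with the model for $X$, for $Z_1$, or for $Z_2$. These choices leave different remainders, and the analyst rarely knows which model was fitted well. Can the data make the choice, and could some other method do better than all three?

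We answer both questions for all diagrams in which no child of the treatment is joined to it by a path of hidden confounders. When $C$ contains the observed causes of the treatment, these are all the diagrams that identify the interventional law of $Y$. The contributions are as follows.

1. **FD-Cut-Learner.** A *route* $\mathbf N$ assigns to each mechanism a set of other mechanisms that cuts it off from the treatment. Its cost $b_{\mathbf N}(\varepsilon)$ is the largest product of the error of a mechanism and an error in its cut. We construct a pseudo-outcome with bias of this order (Thm. 1). Conversely, every pseudo-outcome pays the cost of some route (Thm. 2).

2. **FD-Routing-Learner.** Let $r(\varepsilon)$ be a desired risk bound, no smaller than the oracle error. A single learner attains it for all error vectors $\varepsilon$ if and only if, up to constants,
$$\min_{\mathbf N}\max\{b_{\mathbf N}(\varepsilon),b_{\mathbf N}(\varepsilon')\}\le r(\varepsilon)+r(\varepsilon')\qquad\text{for all }\varepsilon,\varepsilon'.$$
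Necessity holds for every learner and sample size, even for constant effects (Thm. 3). Routing proves sufficiency (Thm. 4), and finitely many tuning-free rules cover all second-order guarantees (Thm. 5).

3. **Consequences.** We characterize the diagrams in which not knowing the errors costs nothing. The single-mediator diagram is one of them, and there FD-DR is optimal. In the three-mediator example, routing is quasi-oracle over a set of scenarios on which every fixed pseudo-outcome has worst-case bias bounded away from zero.

§2 sets up the problem, §3–4 develop the two learners, and §5 works out examples. The proofs are in the Supplement.

### 1.1 Related works

Under back-door adjustment, the R-learner (Nie and Wager, 2021) and the DR-learner (Kennedy, 2023) have quasi-oracle guarantees. Kennedy et al. (2024) derive minimax rates under Hölder smoothness. We use instead the structure-agnostic framework of Balakrishnan et al. (2023), in which only the accuracy of the fits is assumed. Jin and Syrgkanis (2025) show there that first-order debiasing is optimal for a broad class of linear functionals of a regression. Gu et al. (2026) and Hu and Simchi-Levi (2026) study a variant in which the analyst also has access to the learners' function classes. These works concern a pair of nuisances, so no choice among pathways arises.

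With hidden variables, debiased estimators of average effects are given by Fulcher et al. (2020), Jung et al. (2021), Bhattacharya et al. (2022), and Guo and Nabi (2024). Wei (2026) studies efficiency under nested Markov constraints. Molina et al. (2017) give a general theory of multiply robust estimating functions for factorized likelihoods. Our question is which error bounds are possible over all learners, including those not based on one estimating function. Table 1 summarizes the comparison.

Several of our tools are borrowed. The pseudo-outcomes extend the backward telescoping behind sequential doubly robust estimators (Bang and Robins, 2005). The lower bounds randomize over fine covariate cells, as in Robins and Ritov (1997) and Balakrishnan et al. (2023). Selection by pairwise comparison goes back to Lepski (1991), and between-class moduli govern adaptation in Cai and Low (2005). Majority rules appear for invalid instruments in Kang et al. (2016), and quorum systems in Garcia-Molina and Barbara (1985).

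| | FD diagrams | Heterogeneous effects | Black-box lower bound |
|---|---|---|---|
| Nie and Wager (2021); Kennedy (2023) | ✗ | ✓ | ✗ |
| Bhattacharya et al. (2022); Guo and Nabi (2024) | ✓ | ✗ | ✗ |
| Jin and Syrgkanis (2025) | ✗ | ✗ | ✓ |
| Jung (2025) | one binary mediator | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ |

*Table 1: Scope of the closest results.*

## 2 Problem Setup

We observe two independent samples $\mathcal D_1,\mathcal D_2$, each of $n$ i.i.d. copies of $(C,V)$. Here $C$ denotes pre-treatment covariates. The finite collection $V$ contains a treatment $X\in\{0,1\}$ and an outcome $Y\in\{-1,1\}$. A bounded outcome reduces to this case by rescaling and randomized rounding. The other variables take values in arbitrary spaces.

Given $C=c$, the variables $V$ follow a structural causal model with a known acyclic diagram $\mathcal G$. Bidirected edges represent hidden common causes, and all mechanisms may depend on $c$. We take every other vertex to be an ancestor of $Y$. The target is
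$$\tau(C)\triangleq\tau_1(C)-\tau_0(C),\qquad \tau_{\bar x}(C)\triangleq\mathbb E[Y\mid \mathrm{do}(X=\bar x),C].$$

A *district* is a connected component of the bidirected part of $\mathcal G$. Let $\mathcal S$ be the set of districts, $S_X$ the district of $X$, and $\mathcal C$ the set of districts that contain a child of $X$. We assume the *Tian–Pearl criterion*
$$S_X\notin\mathcal C .$$
The back-door and front-door diagrams both satisfy it. If $X$ has no parent in $V$, it is also necessary for identifying the interventional law of $Y$: a bidirected path from $X$ to a child then forms a hedge (Shpitser and Pearl, 2006).

Give each variable a reference probability measure $\mu_i$, uniform for $X$ and $Y$. Write $\mu_A$ for the product over $A$, and $\mu=\mu_V$. Let $\mathrm{pa}(A)$ be the set of parents of members of $A$. A set $A\subseteq W$ is *closed in $W$* if $\mathrm{pa}(A)\cap W\subseteq A$.

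The nuisances are the *mechanisms* $q_S$, $S\in\mathcal S$. The mechanism $q_S$ is the product, over $i\in S$, of the conditional densities of $V_i$ given $C$ and its predecessors in a fixed topological order. Suppressing $c$, we use three facts.

- **(F1)** The density of $V$ given $C$ is $\prod_S q_S$.
- **(F2)** If $A$ is closed in $S$, then $q[A]\triangleq\int q_S\,d\mu_{S\setminus A}$ depends only on the coordinates in $A\cup\mathrm{pa}(A)$. Also $q[\emptyset]=1$.
- **(F3)** $\tau_{\bar x}=\int y\;q_{S_X}\prod_{S\ne S_X}q_S\big|_{x=\bar x}\,d\mu$.

For finite state spaces these are results of Tian and Pearl (2002a,b). For general spaces we assume that the densities have versions satisfying them.

**Assumptions.** Write $\|\cdot\|_p$ for the $L_p(P_C)$ norm.

- **(A1) Fits and overlap.** Fits $\hat q_S$ are obtained from separate data and are treated as fixed. All $q_S$ and $\hat q_S$ take values in $[1/\Lambda,\Lambda]$. The fits need not obey any constraint implied by $\mathcal G$.

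- **(A2) Errors.** Let $d_S(c)\triangleq\Lambda^{-1}\|\hat q_S-q_S\|_{L_2(\mu)}$, evaluated at $C=c$. For an error vector $\varepsilon\in[0,1]^{\mathcal S}$, we have $\|d_S\|_4\le\varepsilon_S$ for all $S$. The value $\varepsilon_S=1$ imposes no accuracy requirement.

- **(A3) Final regression.** The effect $\tau$ lies in a class $\mathcal T$ of functions bounded by 2. A regression routine is available with the following property. Given $n$ observations of $C$ and a response $\varphi$ bounded by the constant $K_0$ of Thm. 1, it returns $\hat f$ with $|\hat f|\le2$ and
$$\mathbb E\big(\|\hat f-\tau\|_2-3\,\|\mathbb E[\varphi\mid C]-\tau\|_2\big)_+\le\delta_n .$$
We call $\delta_n$ the *oracle error*, and assume $n^{-1/2}\le\delta_n\to0$.

- **(A4) Richness, used only for lower bounds.** The class $\mathcal T$ contains the constants in $[-1,1]$, the covariate may be uniform on a unit cube, and $\Lambda\ge4^{|V|}$. Each state space can be split into two sets of reference measure $1/2$.

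Least squares over a net of $\mathcal T$ satisfies (A3); see Supplement A.8. For an $s$-Hölder ball in $d$ dimensions it gives $\delta_n\asymp n^{-s/(2s+d)}$.

Let $\mathcal P(\hat q,\varepsilon)$ be the set of causal models satisfying (A1), (A2) and $\tau\in\mathcal T$. A *learner* is any function of the data and the fits. Its risk is
$$\mathcal R_n(\hat\tau,\varepsilon)\triangleq\sup_{\hat q}\ \sup_{P\in\mathcal P(\hat q,\varepsilon)}\mathbb E_P\|\hat\tau-\tau\|_2 .$$
Constants denoted by $K$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $\mathcal G$ and $\Lambda$.

### 2.1 Preliminaries: Cuts and Routes

**Definition 1 (Cuts and routes).** Let $S\neq S_X$ be a district. A *cut for $S$* is a set $N\subseteq\mathcal S\setminus\{S\}$ such that every directed path from $X$ to a vertex of $S$ meets a member of $N$. The starting vertex counts, so $\{S_X\}$ is always a cut.

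A *route* $\mathbf N=(N_S)_{S\ne S_X}$ chooses a cut for each such district. Its cost is
$$b_{\mathbf N}(\varepsilon)\triangleq\max_{S\ne S_X}\ \max_{R\in N_S}\varepsilon_R\,\varepsilon_S ,$$
where an empty maximum is zero. For a nonempty set $\mathcal U$ of error vectors, let
$$\rho(\mathcal U)\triangleq\min_{\mathbf N}\ \sup_{\varepsilon\in\mathcal U}b_{\mathbf N}(\varepsilon).$$
We write $\rho(\varepsilon)$ and $\rho(\varepsilon,\varepsilon')$ when $\mathcal U$ has one or two elements.

An *entry path* is a directed path $X=u_0\to\cdots\to u_\ell$, with $\ell\ge1$, on which no earlier vertex shares a district with $u_\ell$. Let $S(u)$ denote the district of $u$.

**Lemma 1 (Bottleneck formula).**
$$\rho(\mathcal U)=\max_{\text{entry paths}}\ \min_{i<\ell}\ \sup_{\varepsilon\in\mathcal U}\ \varepsilon_{S(u_i)}\,\varepsilon_{S(u_\ell)} .$$

## 3 FD-Cut-Learner

We now build a pseudo-outcome for any route. The construction removes one vertex $k$ at a time and corrects the error at $k$ by a weighted residual. The weight divides by the fitted mechanisms in the cut, which imitates an intervention on them.

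The weight must also reproduce the effect of the treatment on everything before the cut. Plugging in fitted values there would create unwanted products of errors. We therefore debias the weight itself, by the same recursion, conditionally on the variables that the residual depends on. The set $B$ below records these variables.

Fix $\bar x$, $c$ and a route, and set $N_{S_X}\triangleq\mathcal C$. For nonempty $A$ closed in a district $S$, let $\hat q[A]$ be the $\mu$-average of $\hat q_S$ over all coordinates outside $A\cup\mathrm{pa}(A)$. Set $\hat q[\emptyset]=1$.

Call $W\subseteq V$ *regular* if $W\cap S$ is closed in $S$ for every district $S$. For such $W$ put
$$q[W]\triangleq\prod_S q[W\cap S],\qquad \hat q[W]\triangleq\prod_S\hat q[W\cap S].$$
A star means that $x$ is set to $\bar x$ in every factor belonging to a district other than $S_X$. Thus the observed density is $q[V]$, and $\tau_{\bar x}=\int y\,q^*[V]\,d\mu$.

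A pair $(W,B)$ is *admissible* if $W$ is regular, $B$ is closed in $W$, and $X\in W\setminus B$.

**Definition 2 (Cut pseudo-outcome).** For an admissible pair $(W,B)$ and a bounded function $F(v)$, define the function $\Psi_{\bar x}(W,B,F)$ of $v$ as follows.

1. If $W$ contains no child of $X$, return $F$.
2. Otherwise let $k$ be the last vertex of $W\setminus B$ in the topological order, and let $S$ be its district. Put
$$A=W\cap S,\qquad T=W\cap\bigcup_{R\in N_S}R,\qquad W_1=W\setminus\{k\},\qquad W_2=W_1\setminus T,$$
$$\hat p=\frac{\hat q[A]}{\int\hat q[A]\,d\mu_k},\qquad F_1=\int F\,\hat p^*\,d\mu_k,\qquad F_2=F\,\hat q^*[T].$$
3. Let $B_2$ consist of the vertices of $W_2$ that have a directed path inside $W\setminus T$, possibly of length zero, to $(B\setminus T)\cup A$. Put
$$G=\begin{cases}F_2&\text{if }S=S_X,\\[2pt] 2\,\mathbb I(x=\bar x)\int F_2\,d\mu_X&\text{if }S_X\in N_S,\\[2pt] \Psi_{\bar x}(W_2,B_2,F_2)&\text{otherwise.}\end{cases}$$
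4. Return
$$\int\Psi_{\bar x}(W_1,B,F_1)\,d\mu_k+\frac{G-\int G\,\hat p\,d\mu_k}{\hat q[T]} .$$

The *cut pseudo-outcome* is $\varphi_{\mathbf N}\triangleq\Psi_1(V,\emptyset,y)-\Psi_0(V,\emptyset,y)$.

**Theorem 1 (Bias of the cut pseudo-outcome).** Under (A1)–(A2), the recursion is well defined. There is a constant $K_0=K_0(\mathcal G,\Lambda)$ such that, for every route, $|\varphi_{\mathbf N}|\le K_0$ and
$$\big\|\mathbb E[\varphi_{\mathbf N}\mid C]-\tau\big\|_2\le K_0\,b_{\mathbf N}(\varepsilon).$$

**Definition 3 (FD-Cut-Learner).** The learner $\hat\tau_{\mathbf N}$ regresses $\varphi_{\mathbf N}$ on $C$ over $\mathcal D_1$, using the routine in (A3).

Thm. 1 and (A3) give $\mathcal R_n(\hat\tau_{\mathbf N},\varepsilon)\le\delta_n+3K_0b_{\mathbf N}(\varepsilon)$. The next result shows that this finite list of pseudo-outcomes cannot be improved by adding others.

**Theorem 2 (Every pseudo-outcome pays for a route).** Assume (A4). Let $\varphi(C,V;\hat q)$ be any function that is bounded for each $\hat q$. There is a route $\mathbf N$ such that, for all $\varepsilon$,
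$$\sup_{\hat q}\ \sup_{P\in\mathcal P(\hat q,\varepsilon)}\big|\mathbb E_P[\varphi-\tau(C)]\big|\gtrsim b_{\mathbf N}(\varepsilon).$$

By Jensen's inequality the same lower bound holds for the $L_2$ norm of the conditional bias. It applies in particular to pseudo-outcomes built from any influence function evaluated at the fits, efficient or not.

## 4 FD-Routing-Learner

A learner need not commit to one pseudo-outcome. It can compare several, or test the constraints that $\mathcal G$ places on the data. The following theorem limits every such strategy.

**Theorem 3 (Two-scenario lower bound).** Assume (A4). For every $n$, every learner $\hat\tau$, and all $\varepsilon,\varepsilon'$,
$$\mathcal R_n(\hat\tau,\varepsilon)+\mathcal R_n(\hat\tau,\varepsilon')\ge\frac{\rho(\varepsilon,\varepsilon')}{|V|\,8^{|V|}} .$$

The proof uses only constant effects. It imitates the causal effect along the last edge of an entry path by correlating the error at the last vertex with the errors at all earlier vertices. Each scenario supplies the correlations that its error bounds allow.

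To match the bound, we look for an error vector that has a small promised risk and explains the observed disagreements among the cut learners.

**Definition 4 (FD-Routing-Learner).** The input is a function $r:[0,1]^{\mathcal S}\to[0,\infty]$ that is finite somewhere.

1. Fit $\hat\tau_{\mathbf N}$ on $\mathcal D_1$ for every route $\mathbf N$.
2. Let $\hat D_{\mathbf N\mathbf N'}$ be the root mean square of $\hat\tau_{\mathbf N}-\hat\tau_{\mathbf N'}$ over $\mathcal D_2$.
3. Choose $\hat\varepsilon$ that minimizes, to within $1/n$,
$$J(\varepsilon)\triangleq r(\varepsilon)+\max_{\mathbf N,\mathbf N'}\Big(\hat D_{\mathbf N\mathbf N'}-3K_0\{b_{\mathbf N}(\varepsilon)+b_{\mathbf N'}(\varepsilon)\}\Big)_+ .$$
4. Return $\hat\tau_r\triangleq\hat\tau_{\hat{\mathbf N}}$, where $\hat{\mathbf N}$ minimizes $b_{\mathbf N}(\hat\varepsilon)$.

**Theorem 4 (All attainable guarantees).** Assume (A1)–(A3). If
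$$\rho(\varepsilon,\varepsilon')\le r(\varepsilon)+r(\varepsilon')\qquad\text{for all }\varepsilon,\varepsilon',\tag{1}$$
then $\mathcal R_n(\hat\tau_r,\varepsilon)\lesssim\delta_n+r(\varepsilon)$ simultaneously for all $\varepsilon$.

Conversely, under (A4), if some learner has $\mathcal R_n(\hat\tau,\varepsilon)\le r(\varepsilon)$ for all $\varepsilon$, then $|V|\,8^{|V|}\,r$ satisfies (1).

**Corollary 1 (When quasi-oracle learning is possible).** Assume (A1)–(A4). For every nonempty set $\mathcal U$ of error vectors,
$$\sup_{\varepsilon,\varepsilon'\in\mathcal U}\rho(\varepsilon,\varepsilon')\ \lesssim\ \inf_{\hat\tau}\ \sup_{\varepsilon\in\mathcal U}\mathcal R_n(\hat\tau,\varepsilon)\ \lesssim\ \delta_n+\sup_{\varepsilon,\varepsilon'\in\mathcal U}\rho(\varepsilon,\varepsilon').$$
Hence risk $O(\delta_n)$ is attainable uniformly over sets $\mathcal U_n$ if and only if $\sup_{\varepsilon,\varepsilon'\in\mathcal U_n}\rho(\varepsilon,\varepsilon')=O(\delta_n)$. For a known error vector, the optimal nuisance term is
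$$\rho(\varepsilon)=\max_{S\ne S_X}\ \varepsilon_S\min_{N\text{ a cut for }S}\ \max_{R\in N}\varepsilon_R .$$

Def. 4 uses the constant $K_0$. For guarantees of the usual second-order type, no constant is needed. Call $r$ *second order* if it is finite and $r(s\varepsilon)=s^2r(\varepsilon)$ for $0<s\le1$. Call it *attainable* if there are learners $\hat\tau_n$ and a number $L$ such that $\limsup_n\mathcal R_n(\hat\tau_n,\varepsilon)\le L\,r(\varepsilon)$ for all $\varepsilon$.

**Definition 5 (Quorum rule).** A *quorum system* $\mathcal F$ is a nonempty collection of nonempty sets of routes, any two of which intersect. The quorum rule chooses the set $\hat Q\in\mathcal F$ with the smallest diameter $\max_{\mathbf N,\mathbf N'\in \hat Q}\hat D_{\mathbf N\mathbf N'}$. It returns $\hat\tau_{\mathbf N}$ for any $\mathbf N\in\hat Q$.

**Theorem 5 (Quorum rules suffice).** Under (A1)–(A3), the quorum rule has risk $\lesssim\delta_n+r_{\mathcal F}(\varepsilon)$ for all $\varepsilon$, where
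$$r_{\mathcal F}(\varepsilon)\triangleq\min_{Q\in\mathcal F}\ \max_{\mathbf N\in Q}b_{\mathbf N}(\varepsilon).$$
Under (A4), every attainable second-order $r$ is at least a positive multiple of $r_{\mathcal F}$ for some quorum system $\mathcal F$.

### 4.1 Comparison between FD-Cut-Learner and FD-Routing-Learner

Suppose the errors are known to lie in $\mathcal U$.

**FD-Cut-Learner.** A fixed pseudo-outcome needs one route that is cheap in *all* scenarios. By Thms. 1–2, its optimal worst-case bias is of order $\rho(\mathcal U)$.

**FD-Routing-Learner.** Routing needs only a cheap route for every *two* scenarios. Its optimal nuisance term is $\sup_{\varepsilon,\varepsilon'\in\mathcal U}\rho(\varepsilon,\varepsilon')$. This can be zero when $\rho(\mathcal U)=1$, as §5.2 shows.

**Practitioner Guidance.** If a mechanism is trusted, cut there. If one believes only that most fits along each pathway are good, use a quorum rule.

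The upper bounds also allow an unmeasured pre-treatment covariate $H$. Suppose $\mathcal G$ holds only given $(C,H)$, and measure $d_S$ against the mechanisms given $(C,H)$. Apply Thm. 1 with covariates $(C,H)$, and then Jensen's inequality. This gives the same bias bound for $\tau(C)=\mathbb E[\tau(C,H)\mid C]$, and the risk bounds use nothing else. So $\varepsilon_S$ may include omitted confounding as well as fitting error.

## 5 Examples

Throughout this section (A1)–(A4) hold.

### 5.1 When Routing Is Unnecessary

Call a district *remote* if it contains a descendant of $X$, but is neither $S_X$ nor a member of $\mathcal C$.

**Corollary 2 (Dichotomy).**

(a) If no district is remote, one route is cheapest for all $\varepsilon$, and $\rho(\varepsilon)=\varepsilon_{S_X}\max_{S\in\mathcal C}\varepsilon_S$.

(b) Suppose some district is remote. An exact fit for $S_X$ permits quasi-oracle learning, whatever the other fits. So do exact fits for the districts in $\mathcal C$. However, no learner is uniformly consistent in both scenarios.

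The diagram $X\to Z\to Y$, $X\leftrightarrow Y$ falls under (a). Let $\hat e,\hat q,\hat m$ be the fitted propensity score, mediator density and outcome regression, and put $\hat h(z)=\sum_x\hat e(x)\hat m(z,x)$. Def. 2 returns
$$\frac{\hat q(Z\mid\bar x)}{\hat q(Z\mid X)}\{Y-\hat m(Z,X)\}+\frac{\mathbb I(X=\bar x)}{\hat e(\bar x)}\Big\{\hat h(Z)-\int\hat h\,\hat q(\cdot\mid X)\,d\mu_Z\Big\}+\int\hat m(\cdot,X)\,\hat q(\cdot\mid\bar x)\,d\mu_Z .$$
This is the pseudo-outcome of Jung (2025). Its remainder $\varepsilon_{\{X,Y\}}\varepsilon_{\{Z\}}$ is therefore optimal among all learners, for mediators of any type.

### 5.2 A Chain of Mediators

Consider $X\to Z_1\to\cdots\to Z_M\to Y$ with $X\leftrightarrow Y$. Let $\varepsilon_0$ be the error for $\{X,Y\}$ and $\varepsilon_k$ the error for $Z_k$. For integers $1\le t_k\le k$, define
$$r_t(\varepsilon)\triangleq\max_{1\le k\le M}\ \varepsilon_k\cdot\big(\text{the }t_k\text{-th smallest of }\varepsilon_0,\dots,\varepsilon_{k-1}\big).$$

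**Corollary 3 (Minimum, median, maximum).**

(a) With known errors, the optimal nuisance term is $r_t$ with all $t_k=1$.

(b) With unknown errors, $r_t$ is attainable if and only if $t_k>k/2$ for all $k$.

(c) A fixed pseudo-outcome can have conditional bias $O(r_t(\varepsilon))$ for all $\varepsilon$ if and only if $t_k=k$ for all $k$.

In the example of §1, suppose the ejection model is arbitrary. Suppose also that one of the other three fits is arbitrary, without our knowing which, and that the remaining two have error at most $\delta_n$. The median rule then has risk $O(\delta_n)$. By Thm. 2, every fixed pseudo-outcome has worst-case bias bounded away from zero in one of the three scenarios.

### 5.3 Confounded Mediators

Take $M=4$ and add $Z_1\leftrightarrow Z_3$. Let $\varepsilon_{13}$ be the error for the district $\{Z_1,Z_3\}$. Lemma 1 gives
$$\rho(\varepsilon)=\max\big\{\varepsilon_0\varepsilon_{13},\ \ \varepsilon_2\min(\varepsilon_0,\varepsilon_{13}),\ \ \varepsilon_4\min(\varepsilon_0,\varepsilon_{13},\varepsilon_2)\big\}.$$
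Cutting at $Z_2$ is valid for $Z_4$, even though conditioning on $Z_2$ does not separate $Z_4$ from $X$. The separation appears only after intervening on $Z_2$. Def. 2 uses this by taking the residual of $Z_1$ conditionally on its own descendant $Z_3$.

## 6 Conclusion and Discussion

**Summary.** Under the Tian–Pearl criterion, directed cuts determine what black-box fits can deliver for heterogeneous effects. The cut pseudo-outcomes dominate all other pseudo-outcomes in worst-case bias. Routing among them matches every learner, up to constants and the oracle error.

**Limitations & future work.** (i) *Scope.* We treat one binary treatment and a known diagram. Sequential treatments, and effects identified outside the Tian–Pearl criterion, are not covered. (ii) *Error model.* Errors are measured per district, and lower bounds are worst case over the fits. Smoothness or other structure in the nuisances can permit faster rates. (iii) *Constants.* We assume bounded overlap and do not optimize the dependence on $\Lambda$ or on the size of the diagram. The number of routes can be exponential in the number of districts. Routing for variance under weak overlap is not addressed.

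## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61.

Bhattacharya, R., Nabi, R., and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 23.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics*, 33.

Fulcher, I. R., Shpitser, I., Marealle, S., and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 82.

Garcia-Molina, H. and Barbara, D. (1985). How to assign votes in a distributed system. *Journal of the ACM*, 32.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

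Guo, A. and Nabi, R. (2024). Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Jung, Y. (2025). Debiased front-door learners for heterogeneous effects. arXiv:2509.22531.

Jung, Y., Tian, J., and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. *AAAI*.

Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 111.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17.

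Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Molina, J., Rotnitzky, A., Sued, M., and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika*, 104.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

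Tian, J. and Pearl, J. (2002a). A general identification condition for causal effects. *AAAI*.

Tian, J. and Pearl, J. (2002b). On the testable implications of causal models with hidden variables. *UAI*.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

---

# Supplement

## A Proofs

### A.1 Proof of Lemma 1

Cuts for different districts are chosen separately. Fix $S\neq S_X$ and put $w_R=\sup_{\varepsilon\in\mathcal U}\varepsilon_R\varepsilon_S$. If no directed path from $X$ reaches $S$, the empty cut is valid and $S$ contributes nothing to either side.

Otherwise, truncate each path at its first vertex in $S$. This shows that $N\subseteq\mathcal S\setminus\{S\}$ is a cut exactly when it meets every entry path ending in $S$. Let $\lambda$ be the maximum, over these paths, of $\min_{i<\ell}w_{S(u_i)}$. Every cut meets a maximizing path, so it contains some $R$ with $w_R\ge\lambda$. On the other hand, $\{R\ne S:w_R\le\lambda\}$ is a cut. Hence $\min_N\max_{R\in N}w_R=\lambda$. Now maximize over $S$. ∎

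### A.2 Proof of Theorem 1

Fix $c$ and $\bar x$, and put
$$\Delta=\sum_{S\in\mathcal S}\ \sum_{R\in N_S}d_R\,d_S ,$$
including the terms from $N_{S_X}=\mathcal C$.

**Claim.** For every admissible $(W,B)$ and bounded $F$, the function $\psi=\Psi_{\bar x}(W,B,F)$ is well defined, $\|\psi\|_\infty\le K\|F\|_\infty$, and
$$\Big\|\int\big(\psi\,q[W]-F\,q^*[W]\big)\,d\mu_{W\setminus B}\Big\|_{L_1(\mu)}\le K\|F\|_\infty\,\Delta .\tag{2}$$

We use induction on $|W|$. The constant may grow at each of the at most $|V|$ levels.

*Base case.* Suppose $W$ contains no child of $X$. By (F2), $q[W\cap S]$ does not depend on $x$ for $S\neq S_X$. So $q^*[W]=q[W]$, and the left side of (2) is zero.

*Preliminaries for the inductive step.* Suppose $W$ contains a child of $X$. This child is not in $B$, because $B$ is closed and $X\notin B$. Hence $k\ne X$.

The vertex $k$ has no child in $W\setminus B$ because it is last, and none in $B$ because $B$ is closed. It follows that $W_1$, $W_2$ and $T$ are regular and that $(W_1,B)$ is admissible. It also follows that the factors attached to $W_1$, $W_2$ and $T$, with or without hats and stars, do not depend on $v_k$.

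Let
$$p=\frac{q[A]}{\int q[A]\,d\mu_k}=\frac{q[A]}{q[A\setminus\{k\}]},\qquad \eta=p-\hat p .$$
Then $\int p\,d\mu_k=1$, and
$$q[W]=p\,q[W_1],\qquad q[W_1]=q[T]\,q[W_2].$$
The same factorizations hold with stars. The function $\eta$ depends only on the coordinates in $A\cup\mathrm{pa}(A)$.

If $A'$ is nonempty and closed in a district $R$, then by (F2), $q[A']$ and $\hat q[A']$ are obtained from $q_R$ and $\hat q_R$ by the same averaging. So both lie in $[1/\Lambda,\Lambda]$, and their $L_2(\mu)$ distance is at most $\Lambda d_R$. Consequently $|\eta|\le K$ and
$$\|\eta\|_{L_2(\mu)}\le Kd_S,\qquad \|q[T]-\hat q[T]\|_{L_2(\mu)}\le K\sum_{R\in N_S}d_R .\tag{3}$$
Setting $x=\bar x$ multiplies an $L_2(\mu)$ norm by at most $\sqrt2$. Applying this to each factor shows that (3) also holds with stars.

Write $f\approx g$ if $\|\int(f-g)\,d\mu_{W\setminus B}\|_{L_1(\mu)}\le K\|F\|_\infty\Delta$. Since further integration cannot increase an $L_1(\mu)$ norm, it suffices to check this with $W\setminus B$ replaced by any subset of it.

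Let $\psi_1$ and $\psi_2$ be the two summands in step 4 of Def. 2. We compare them with the two terms of
$$F\,q^*[W]=F\,\hat p^*q^*[W_1]+F\,\eta^*q^*[T]\,q^*[W_2].\tag{4}$$

*Step 1: the first term.* Integration over $v_k$ turns $\psi_1q[W]$ into $\psi_1q[W_1]$. It turns the first term of (4) into $F_1q^*[W_1]$. Apply the induction hypothesis to $(W_1,B,F_1)$, and then average over $v_k$, on which $F_1$, $q[W_1]$ and $q^*[W_1]$ do not depend. This gives
$$\psi_1\,q[W]\approx F\,\hat p^*q^*[W_1].$$

*Step 2: replacing the cut by its fit.* By (3) and the Cauchy–Schwarz inequality,
$$F\,\eta^*q^*[T]\,q^*[W_2]\approx F_2\,\eta^*q^*[W_2].$$

*Step 3: removing the stars.* We show that
$$F_2\,\eta^*q^*[W_2]\approx G\,\eta\,q[W_2].\tag{5}$$

- If $S=S_X$, then $\eta^*=\eta$. Also $T$ contains every child of $X$ in $W$, so $q^*[W_2]=q[W_2]$. The two sides of (5) are equal.

- If $S_X\in N_S$, then $W\setminus T$ does not meet $S_X$. So $\eta^*q^*[W_2]$ is $\eta\,q[W_2]$ evaluated at $x=\bar x$. The two sides of (5) then have the same integral over $\mu_X$, and $X\in W\setminus B$.

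- In the remaining case, $X\in W_2$. The set $B_2$ is closed in $W_2$ by construction. A path inside $W$ that ends in $B$ lies in $B$, so it cannot start at $X$. A path from $X$ to $A$ inside $W\setminus T$ would avoid the cut $N_S$, which is impossible. Hence $X\notin B_2$, and $(W_2,B_2)$ is admissible.

  The set $B_2$ contains $(A\cup\mathrm{pa}(A))\cap W_2$. So $\eta$ does not depend on the coordinates in $W_2\setminus B_2$. These include $x$, so $\eta^*=\eta$. Apply (2) to $(W_2,B_2,F_2)$ and move the bounded factor $\eta$ inside the integral. Since $W_2\setminus B_2\subseteq W\setminus B$, this proves (5).

In all three cases $\|G\|_\infty\le K\|F\|_\infty$. With the induction hypothesis, this gives the bound on $\|\psi\|_\infty$.

*Step 4: the weighted residual.* Since $\int p\,d\mu_k=1$,
$$\int\psi_2\,q[W]\,d\mu_k=\frac{q[T]}{\hat q[T]}\;q[W_2]\int G\,\eta\,d\mu_k .$$
By (3) and the Cauchy–Schwarz inequality, the ratio may be replaced by one. Thus $\psi_2\,q[W]\approx G\,\eta\,q[W_2]$.

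Steps 1–4 and (4) prove the Claim.

Now take $W=V$, $B=\emptyset$ and $F=y$, for both values of $\bar x$. By (F1) and (F3),
$$\big|\mathbb E[\varphi_{\mathbf N}\mid C]-\tau(C)\big|\le K\Delta(C).$$
Hölder's inequality gives $\|d_Rd_S\|_2\le\varepsilon_R\varepsilon_S$. For $S\ne S_X$ and $R\in N_S$, this is at most $b_{\mathbf N}(\varepsilon)$ by definition. For $S=S_X$ and $R\in\mathcal C$, the edge from $X$ into $R$ forces $S_X\in N_R$, so the same bound holds. ∎

### A.3 A Family of Models for the Lower Bounds

Fix an entry path $u_0\to\cdots\to u_\ell$ and extend it to a directed path $u_0\to\cdots\to u_m=Y$, where $\ell\le m<|V|$. Write $S=S(u_\ell)$ and $R_i=S(u_i)$, so that $R_i\ne S$ for $i<\ell$.

By (A4), choose for each $u_i$ a function $\sigma_i$ of that variable with values in $\{-1,1\}$ and mean zero under its reference measure. Take $\sigma_0=2x-1$ and $\sigma_m=y$.

Consider models in which the hidden variables have no effect and the vertices off the path are independent draws from their reference measures. Given $u_{i-1}$, let $u_i$ have density
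$$1+\sigma_i(\alpha_i+\beta_i\sigma_{i-1}),\qquad |\alpha_i|+|\beta_i|\le 3/4,$$
where the term with $\beta_0$ is absent. These are causal models compatible with $\mathcal G$. Each mechanism is a product of at most $|V|$ factors in $[1/4,7/4]$, so (A1) holds. Since $\mathbb E[\sigma_i\mid u_{i-1}]=\alpha_i+\beta_i\sigma_{i-1}$, the effect is $2\prod_{i=1}^m\beta_i$.

Let the fits be the mechanisms of the model $\hat P$ in which all $\alpha_i=0$, $\beta_\ell=0$, and all other $\beta_i=1/2$.

For $i<\ell$, let $P_i(a,a',\theta)$ be obtained from $\hat P$ by setting $\alpha_i=a$, $\alpha_\ell=a'$ and $\beta_\ell=\theta$. Its effect is $2^{2-m}\theta$, whatever $a$ and $a'$ are. Its density relative to $\hat P$ is
$$(1+a\,g_i)\,(1+a'\sigma_\ell+\theta\,\sigma_{\ell-1}\sigma_\ell),\tag{6}$$
where $g_0=\sigma_0$ and, for $i\ge1$,
$$g_i=\frac{\sigma_i}{1+\sigma_{i-1}\sigma_i/2}=\tfrac43\big(\sigma_i-\tfrac12\sigma_{i-1}\big).$$
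Put $w_0=2^{-(\ell-1)}$ and $w_i=\tfrac34\,2^{-(\ell-1-i)}$ for $1\le i<\ell$. These weights lie in $(0,1]$, and the following sum telescopes:
$$\sum_{i<\ell}w_i\,g_i=\sigma_{\ell-1}.\tag{7}$$

Let $\kappa=2^{-|V|}\le1/4$, and suppose
$$|a|\le\kappa\,\varepsilon_{R_i},\qquad |a'|\le\kappa\,\varepsilon_S,\qquad|\theta|\le\kappa\,\varepsilon_S .\tag{8}$$
Then the parameters are in the allowed range and the effect lies in $[-1,1]$. Only one factor of $q_{R_i}$ and one factor of $q_S$ differ from the fits. In sup norm, these two mechanisms therefore change by at most $2^{|V|-1}\kappa\,\varepsilon_{R_i}\le\varepsilon_{R_i}$ and $2^{|V|-1}\cdot2\kappa\,\varepsilon_S=\varepsilon_S$. So (A2) holds whenever the parameters satisfy (8) at every covariate value.

### A.4 Proof of Theorem 2

Fix an entry path and use the models of A.3, with $C$ uniform and parameters that do not depend on $C$. By (6), the bias $\mathbb E[\varphi-\tau]$ under $P_i(a,a',\theta)$ is affine in each parameter. The coefficients of $aa'$ and of $\theta$ are, respectively,
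$$c_i=\mathbb E_{\hat P}[\varphi\,g_i\sigma_\ell],\qquad c_*=\mathbb E_{\hat P}[\varphi\,\sigma_{\ell-1}\sigma_\ell]-2^{2-m}.$$
By (7), $\sum_iw_ic_i-c_*=2^{2-m}$. So one of these $\ell+1$ coefficients has absolute value at least $2^{2-m}/(\ell+1)$. Which one does not depend on $\varepsilon$.

Let $\mathcal B(\varepsilon)$ be the supremum in the theorem.

- If the large coefficient is $c_i$, take the mixed second difference of the bias over $a\in\{0,\kappa\varepsilon_{R_i}\}$ and $a'\in\{0,\kappa\varepsilon_S\}$, with $\theta=0$. This gives $4\mathcal B(\varepsilon)\ge|c_i|\kappa^2\varepsilon_{R_i}\varepsilon_S$.
- If it is $c_*$, take the difference over $\theta\in\{0,\kappa\varepsilon_S\}$, with $a=a'=0$. This gives $2\mathcal B(\varepsilon)\ge|c_*|\kappa\,\varepsilon_S\ge|c_*|\kappa\,\varepsilon_{R_0}\varepsilon_S$.

So every entry path into $S$ meets a district $R\ne S$ such that $\mathcal B(\varepsilon)\gtrsim\varepsilon_R\varepsilon_S$ for all $\varepsilon$. Let $N_S$ collect these districts over all entry paths into $S$. It is a cut, and the resulting route has the stated property. ∎

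### A.5 Proof of Theorem 3

Let $\lambda=\rho(\varepsilon,\varepsilon')$ and assume $\lambda>0$. By Lemma 1, some entry path satisfies
$$\max\{\varepsilon_{R_i}\varepsilon_S,\ \varepsilon'_{R_i}\varepsilon'_S\}\ge\lambda\qquad\text{for all }i<\ell .$$
Let $I=\{i<\ell:\varepsilon_{R_i}\varepsilon_S\ge\lambda\}$. After exchanging $\varepsilon$ and $\varepsilon'$ if necessary, $I$ is nonempty. Hence $\varepsilon_S\ge\lambda$. Put $\theta=\kappa^2\lambda/\ell$.

*Two priors.* Draw $i$ uniformly from $\{0,\dots,\ell-1\}$ and, independently, a uniform sign $\omega$. Define two priors on the models of A.3 by
$$\Pi:\ \begin{cases}P_i\Big(\dfrac{\omega\ell w_i\theta}{\kappa\varepsilon_S},\,-\omega\kappa\varepsilon_S,\,\theta\Big)&i\in I,\\[6pt] P_i(0,0,\theta)&i\notin I,\end{cases}\qquad
\Pi':\ \begin{cases}\hat P&i\in I,\\[4pt] P_i\Big(\dfrac{\omega\ell w_i\theta}{\kappa\varepsilon'_S},\,\omega\kappa\varepsilon'_S,\,0\Big)&i\notin I.\end{cases}$$
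For $i\in I$ we have $\ell w_i\theta/(\kappa\varepsilon_S)\le\kappa\lambda/\varepsilon_S\le\kappa\varepsilon_{R_i}$. Also $\theta\le\kappa\varepsilon_S$. So every draw from $\Pi$ satisfies (8) for $\varepsilon$. In the same way, every draw from $\Pi'$ satisfies (8) for $\varepsilon'$.

Every draw from $\Pi$ has effect $t=2^{2-m}\theta$. Every draw from $\Pi'$ has effect zero.

*The mixtures coincide.* Average (6) over $\omega$ and $i$. The terms that are odd in $\omega$ vanish, so the mean densities relative to $\hat P$ are
$$1+\theta\sigma_\ell\Big(\sigma_{\ell-1}-\sum_{i\in I}w_ig_i\Big)\qquad\text{and}\qquad 1+\theta\sigma_\ell\sum_{i\notin I}w_ig_i .$$
They are equal by (7).

*From one observation to the sample.* Let $C$ be uniform, and divide its cube into $L$ cells of equal probability. In each cell, independently draw the model for $V$ from $\Pi$. This defines a prior on $\mathcal P(\hat q,\varepsilon)$ under which $\tau\equiv t$. Using $\Pi'$ instead defines a prior on $\mathcal P(\hat q,\varepsilon')$ under which $\tau\equiv0$.

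Given covariates that fall in distinct cells, the $2n$ observations have the same marginal law under both priors. So the total variation distance between the two laws of the data is at most the probability of a collision, which is at most $2n^2/L$.

Since $\|\hat\tau-t\|_2+\|\hat\tau\|_2\ge t$, the two Bayes risks sum to at least $t(1-2n^2/L)$. Let $L\to\infty$. Finally,
$$t=\frac{2^{2-m}\,4^{-|V|}\,\lambda}{\ell}\ge\frac{\lambda}{|V|\,8^{|V|}} .\qquad∎$$

### A.6 Proofs of Theorems 4 and 5

Fix $P\in\mathcal P(\hat q,\varepsilon)$. Let $D_{\mathbf N\mathbf N'}=\|\hat\tau_{\mathbf N}-\hat\tau_{\mathbf N'}\|_2$, and define
$$\zeta_1=\max_{\mathbf N}\big(\|\hat\tau_{\mathbf N}-\tau\|_2-3K_0b_{\mathbf N}(\varepsilon)\big)_+,\qquad \zeta_2=\max_{\mathbf N,\mathbf N'}|\hat D_{\mathbf N\mathbf N'}-D_{\mathbf N\mathbf N'}| .$$
The number of routes depends only on $\mathcal G$. So Thm. 1 and (A3) give $\mathbb E\zeta_1\lesssim\delta_n$.

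For $\zeta_2$, condition on $\mathcal D_1$ and fix two routes. If $D=0$, then $\hat D=0$ almost surely. Otherwise $|\hat D-D|\le|\hat D^2-D^2|/D$, where $\hat D^2$ has mean $D^2$ and variance at most $16D^2/n$. Hence $\mathbb E\zeta_2\lesssim n^{-1/2}\le\delta_n$.

**Theorem 4.** Assume $r(\varepsilon)<\infty$. By the triangle inequality, $J(\varepsilon)\le r(\varepsilon)+2\zeta_1+\zeta_2$. Therefore
$$J(\hat\varepsilon)\le\Gamma\triangleq r(\varepsilon)+2\zeta_1+\zeta_2+1/n ,$$
and in particular $r(\hat\varepsilon)\le\Gamma$.

By (1), some route $\mathbf N$ has both $b_{\mathbf N}(\varepsilon)\le2\Gamma$ and $b_{\mathbf N}(\hat\varepsilon)\le2\Gamma$. By the choice of $\hat{\mathbf N}$, also $b_{\hat{\mathbf N}}(\hat\varepsilon)\le2\Gamma$. The bound on $J(\hat\varepsilon)$ now gives $\hat D_{\hat{\mathbf N}\mathbf N}\le(1+12K_0)\Gamma$. Hence
$$\|\hat\tau_r-\tau\|_2\le\hat D_{\hat{\mathbf N}\mathbf N}+\zeta_2+3K_0b_{\mathbf N}(\varepsilon)+\zeta_1\le(2+18K_0)\,\Gamma .$$
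Take expectations. The converse is Thm. 3. ∎

**Theorem 5, upper bound.** Let $Q\in\mathcal F$ attain $r_{\mathcal F}(\varepsilon)$, and put $\Gamma=3K_0r_{\mathcal F}(\varepsilon)+\zeta_1$. Every learner with a route in $Q$ is within $\Gamma$ of $\tau$. So the empirical diameter of $Q$ is at most $2\Gamma+\zeta_2$, and the same then holds for $\hat Q$. The sets $Q$ and $\hat Q$ share a route. Passing through that route shows that the output is within $3\Gamma+2\zeta_2$ of $\tau$. Take expectations.

**Theorem 5, converse.** If $r$ is attainable, Thm. 3 gives a number $L'$ such that
$$\rho(\varepsilon,\varepsilon')\le L'\max\{r(\varepsilon),r(\varepsilon')\}\qquad\text{for all }\varepsilon,\varepsilon'.\tag{9}$$
Let $Q_\varepsilon=\{\mathbf N:b_{\mathbf N}(\varepsilon)\le L'r(\varepsilon)\}$. We show that $Q_\varepsilon\cap Q_{\varepsilon'}\neq\emptyset$, assuming without loss of generality that $r(\varepsilon)\le r(\varepsilon')$.

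If $r(\varepsilon')=0$, this is immediate from (9). Otherwise take any $s\in(0,1]$ with $s^2r(\varepsilon')\ge r(\varepsilon)$, and apply (9) to $\varepsilon$ and $s\varepsilon'$. Both $r$ and $b_{\mathbf N}$ are second order, so there is a route with
$$b_{\mathbf N}(\varepsilon)\le L's^2r(\varepsilon'),\qquad b_{\mathbf N}(\varepsilon')\le L'r(\varepsilon').$$
Take a sequence of such $s$ with $s^2r(\varepsilon')\to r(\varepsilon)$. There are finitely many routes, so one occurs infinitely often. It lies in both sets.

Thus $\mathcal F=\{Q_\varepsilon\}$ is a quorum system, and $r_{\mathcal F}\le L'r$. ∎

### A.7 Proofs of Corollaries 1–3

**Corollary 1.** The lower bound follows from Thm. 3. For the upper bound, apply Thm. 4 with $r$ equal to $\sup_{\varepsilon,\varepsilon'\in\mathcal U}\rho(\varepsilon,\varepsilon')$ on $\mathcal U$ and infinite elsewhere. The last display is Def. 1 for a single error vector. ∎

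**Corollary 2.** (a) Every cut for $S\in\mathcal C$ contains $S_X$, and $\{S_X\}$ is a cut. For every other $S\ne S_X$, the empty set is a cut. This route is cheapest for all $\varepsilon$.

(b) Let $\varepsilon$ be zero at $S_X$ and one elsewhere. Let $\varepsilon'$ be zero on $\mathcal C$ and one elsewhere. Cutting everywhere at $S_X$ shows that $\rho(\varepsilon)=0$. The set $\mathcal C$ is a cut for every district outside $\mathcal C\cup\{S_X\}$, and the districts in $\mathcal C$ contribute zero under $\varepsilon'$. So $\rho(\varepsilon')=0$.

A remote district $S$ has $\varepsilon_S=\varepsilon'_S=1$, and all its cuts are nonempty. Since $S_X\notin\mathcal C$, every district $R$ has $\max(\varepsilon_R,\varepsilon'_R)=1$. Thus $\rho(\varepsilon,\varepsilon')=1$. Apply Cor. 1. ∎

**Corollary 3.** The cuts for $Z_k$ are the sets of other districts that meet $\{0,\dots,k-1\}$. This gives (a).

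(b) Suppose all $t_k>k/2$. For each choice of sets $I_k\subseteq\{0,\dots,k-1\}$ with $|I_k|=t_k$, form the set of routes with $N_k=\{j_k\}$ and $j_k\in I_k$. Any two majorities intersect, so these sets form a quorum system. Its rate is $r_t$, and Thm. 5 applies.

Suppose instead that $t_k\le k/2$ for some $k$. Partition $\{0,\dots,k-1\}$ into sets $I,I'$, each of size at least $t_k$. Let $\varepsilon$ equal $s$ on $I$, one at $k$, and zero elsewhere. Define $\varepsilon'$ in the same way from $I'$. Then $r_t(\varepsilon)$ and $r_t(\varepsilon')$ are at most $s^2$, while $\rho(\varepsilon,\varepsilon')\ge s$. As $s\to0$, this contradicts (9).

(c) If all $t_k=k$, the route with all $N_k=\{0\}$ has $b_{\mathbf N}\le r_t$, and Thm. 1 applies. Suppose $t_k<k$ for some $k$. Given a pseudo-outcome, take the route from Thm. 2 and some $j\in N_k$ with $j<k$. Let $\varepsilon$ be one at $j$ and $k$, and zero elsewhere. Then $r_t(\varepsilon)=0$ but $b_{\mathbf N}(\varepsilon)=1$. ∎

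### A.8 Least Squares Satisfies (A3)

Let $\mathcal T_0\subseteq\mathcal T$ be a finite sup-norm $s$-net, let $\hat f$ be the least-squares fit over $\mathcal T_0$, and let $f=\mathbb E[\varphi\mid C]$. For $t\in\mathcal T_0$, the variable $(\varphi-t)^2-(\varphi-f)^2$ is bounded. It has mean $\|t-f\|_2^2$ and variance at most $K\|t-f\|_2^2$.

By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$, each of these empirical means differs from its expectation by at most
$$\tfrac12\|t-f\|_2^2+K(\log|\mathcal T_0|+u)/n .$$
On this event,
$$\|\hat f-f\|_2^2\le3(\|\tau-f\|_2+s)^2+K(\log|\mathcal T_0|+u)/n .$$
Take square roots, use the triangle inequality and $1+\sqrt3\le3$, and integrate over $u$. This gives (A3) with
$$\delta_n\lesssim s+\sqrt{(1+\log|\mathcal T_0|)/n}.\qquad∎$$
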